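\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{One Model Copy per Attacker: The Memory Cost of Robust and Communication-Efficient Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine-robust federated learning methods suppress stochastic and compression noise by storing a model-sized vector for every worker. We determine how much of this state is necessary. Consider $W$ workers with fixed identities, $B$ of them Byzantine and omniscient, learning a $p$-dimensional strongly convex model from fresh samples. The master keeps $S_0$ bits, and each worker keeps $S_1$ bits and uploads $b$ bits per round. For every protocol and every horizon beyond a fixed polynomial in $pW$, we prove that the error exceeds the ideal linear-speedup rate by the factor
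\[
1+\frac{p}{b+S_1}+\frac{Bp}{S_0+WS_1},
\]
up to logarithms. We give a matching protocol for well-conditioned high-dimensional problems. Thus linear speedup, which needs one stored vector without attacks, needs about $B$ of them under attack. Memory at the master can replace memory at the workers for robustness, but not for compression. The lower bound rests on a structure theorem: every algorithm with $S$ bits of memory reacts to small biases in its input like a linear sketch of dimension $\widetilde O(S)$. A random coalition can then erase most of the signal without revealing who its members are.
\end{abstract}

\section{Introduction}

In federated learning, $W$ workers train a common model under the coordination of a master node. The statistical benefit is \emph{linear speedup}: after $T$ rounds, the error is that of one machine with $WT$ samples. In a benign system this costs almost no memory. The master averages the stochastic gradients, and only the model is carried between rounds.

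In practice, uploads are compressed and some workers may be Byzantine. Zhu and Ling \cite{broadcast} argued that these two difficulties interact through noise. Attackers hide in stochastic and compression noise, so both must be reduced before robust aggregation. Their algorithm, BROADCAST, does this with state: the master holds an auxiliary vector for every worker, and every worker holds a gradient table. Later methods use other mechanisms but still store at least one model-sized vector per worker \cite{rammal,gupta,li26}. For large models this is a serious cost.

The case for noise reduction in \cite{broadcast} compares upper bounds for particular algorithms. It leaves open whether the state is needed at all. Since identities are fixed, the master might hope to find the attackers with a few counters per worker and then average the rest.

We show that this is impossible against the omniscient attackers of \cite{broadcast}, and we determine the whole trade-off. Let $\alpha=B/W$ be the Byzantine fraction, $\mu$ the strong convexity constant, and $\sigma^2$ and $\zeta^2$ the outer and inner variations. In the regime of Corollary~\ref{cor}, the minimax squared error is, up to logarithmic factors,
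\begin{equation}\label{law}
\frac{\alpha\sigma^2}{\mu^2}+\frac{\zeta^2}{\mu^2WT}\left(1+\frac{p}{b+S_1}+\frac{Bp}{S_0+WS_1}\right).
\end{equation}
The last term is the main result. Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound for all protocols. They may be randomized, nonlinear and aware of identities, and may use unlimited computation and downlink. The last term holds even for uncompressed uploads and identically distributed data.
\item We prove that every $S$-bit algorithm reading random inputs is, to first order, a state-dependent linear sketch of dimension $\widetilde O(S)$. From this we construct an attack whose outcome is nearly independent of who carries it out.
\item We give one protocol that attains \eqref{law} for any division of the spare memory between master and workers.
\end{itemize}

\subsection{Related Works}

The closest lower bound is due to Karimireddy, He and Jaggi \cite{history}. They showed that algorithms invariant under permuting each round's messages cannot converge to the optimum. That result depends on ignoring identities and does not quantify the history required. Known ways to use history include running sums at the master \cite{alistarh}, gradient tables \cite{wu}, and momentum at the workers \cite{history} or at the master \cite{gupta}. Without resource limits, the optimal rate under bounded covariance is $\widetilde\Theta(\frac{\zeta^2}{\mu^2T}(\frac1W+\frac{\alpha}{p}))$ \cite{zhu23}, and heterogeneity adds an error of order $\alpha\sigma^2/\mu^2$ \cite{bucketing}. These bounds do not involve memory.

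Diakonikolas, Kane, Pensia and Pittas \cite{dkpp} perform robust estimation in nearly linear memory when the stream is drawn i.i.d.\ from a contaminated distribution. Adversaries that read the memory were formalized as the white-box model by Ajtai et al.\ \cite{ajtai}, where the adversary writes the whole stream. In our setting most of the input is honest, and the adversary must act through the same labeled workers throughout. Our structure theorem is an average-case, first-order counterpart of the theorem of Li, Nguyen and Woodruff \cite{lnw} that turnstile streaming algorithms reduce to linear sketches. The proofs are different.

The term $p/(b+S_1)$ follows from standard methods for communication-constrained estimation \cite{braverman,acharya}. Our cancellation lemma adapts the reweighting idea of Cohen et al.\ \cite{cohen} to blocks. The structure theorem uses Fernique's coupling functional \cite{fernique} and chaining with mutual information \cite{asadi}. The upper bound combines bucketing \cite{chen,bucketing} with directional medians \cite{lugosi}.

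\section{Problem Formulation}

There are $W$ workers. A set $\mathcal R$ of $R$ workers is regular, and a set $\mathcal B$ of $B<W/2$ workers is Byzantine. The goal is to estimate
\[
x^*=\arg\min_{x\in\R^p}f(x),\qquad f=\frac1R\sum_{\omega\in\mathcal R}f_\omega,\qquad f_\omega(x)=E_{z\sim\mathcal D_\omega}F(x;z).
\]
We write $\alpha=B/W$ and $N=pW$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a random vector, $\|Y\|_2=(E\|Y\|^2)^{1/2}$. Information is measured in nats.

\subsection{Protocols with Bounded State and Communication}

\begin{definition}[$(S_0,S_1,b)$-protocol]\label{def}
The master has $S_0$ bits of memory and each worker has $S_1$ bits, with fixed initial contents. Each of $T$ rounds has three steps.
\begin{enumerate}
\item The master sends arbitrary messages to the workers.
\item Each regular worker draws a fresh independent sample $z$. From $F(\cdot;z)$, its memory and the message received, it computes an upload of $b\ge1$ bits and a new memory. It then discards the sample.
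\item The master computes its new memory from the old one and the labeled uploads. It may send replies, which the workers use to rewrite their memories.
\end{enumerate}
All maps are arbitrary, may depend on the round and the worker, and may use fresh coins. The output $\hat x$ is computed from the master's final memory. The \emph{total state} is $S=S_0+WS_1$.
\end{definition}

The set $\mathcal B$ is fixed before the protocol starts. Its members collude and upload arbitrary strings. They are omniscient: they know the instance, all memories, and all messages sent so far. They do not know future samples or coins.

\subsection{Assumptions}

\begin{assumption}[Strong convexity and smoothness]\label{a1}
The function $f$ is $\mu$-strongly convex and has $L$-Lipschitz gradients. Moreover $\|x^*\|\le D$ for a known $D\ge(\zeta+\sigma)/\mu$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Bounded outer variation]\label{a2}
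For all $x$, $\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded inner covariance]\label{a3}
For all $x$ and $\omega\in\mathcal R$, the stochastic gradient $\nabla F(x;z)$ has mean $\nabla f_\omega(x)$ and covariance at most $(\zeta^2/p)I$, where $\zeta>0$.
\end{assumption}

Assumption~\ref{a3} is the condition of \cite{zhu23}, scaled so that the inner variation is at most $\zeta^2$. Our lower bounds therefore also hold under a bound on the inner variation alone.

The \emph{minimax error} $\mathcal E$ is the infimum over $(S_0,S_1,b)$-protocols of the supremum of $E\|\hat x-x^*\|^2$ over instances, sets $\mathcal B$ and attacks.

\section{The Cost of Compression without Attacks}

For a vector $v$ with entries in $[-1,1]$, let $\Rad(v)$ be the law of a vector of independent signs with mean $v$. Our hard instances are
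\begin{equation}\label{hard}
F(x;z)=\frac\mu2\|x\|^2-\frac{\zeta}{\sqrt p}\ip{z}{x},\qquad \mathcal D_\omega=\Rad(\theta),\qquad \theta\in\{\pm\epsilon\}^p .
\end{equation}
They satisfy the assumptions with zero outer variation, and $x^*=\zeta\theta/(\mu\sqrt p)$.

\begin{theorem}[Attack-free lower bound]\label{t1}
Let $T\ge p$. Even if all workers follow the protocol, every $(S_0,S_1,b)$-protocol has, on some instance \eqref{hard},
\[
E\|\hat x-x^*\|^2\ge\frac{c\,\zeta^2}{\mu^2WT}\left(1+\frac{p}{b+S_1}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{appA}. The master's memory does not appear, because whatever a worker neither uploads nor stores is lost.

\section{The Cost of Byzantine Attacks with Bounded State}

Suppose first that the memory consists of counters, each summing one coordinate over a group of workers. A group much larger than $1/\alpha$ almost surely contains an attacker, who can cancel the signal in that counter. The attackers leave smaller groups alone. This rule refers only to the counters, so its effect does not reveal who the attackers are. Each counter then collects about $1/\alpha$ useful observations per round.

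To extend this argument to arbitrary protocols, we must find a substitute for the counters and handle sketches that mix workers and coordinates arbitrarily.

\subsection{Bounded Memory Is Locally Linear}

\begin{theorem}[Local linearity]\label{t2}
Let $X^1,\dots,X^\tau$ be independent and uniform on $\{\pm1\}^N$. Fix $s^0$, and let $s^t\in\{0,1\}^S$ be any function of $t$, $s^{t-1}$, $X^t$ and fresh coins. Suppose that $\tau=k^h$ with $k=(7J)^{24}$, for positive integers $h,J$ satisfying $2^J\ge3S\tau$. Then there are orthogonal projections $\Pi_t=\Pi_t(s^{t-1})$ on $\R^N$, of rank at most $CJ^{18}S$, such that every real function $g$ satisfies
\begin{equation}\label{local}
\sum_{t=1}^\tau E\,\big\|(I-\Pi_t)\,E[g(s^\tau)X^t\mid s^{t-1}]\big\|\le8\sqrt S\,\tau^{11/24}\,\|g(s^\tau)\|_2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appB}. The vector $E[g(s^\tau)X^t\mid s^{t-1}]$ is the sensitivity of the statistic $g$ to a bias in round $t$. Without the projections, the left side of \eqref{local} can be of order $\tau^{1/2}\|g\|_2$. Since $11/24<1/2$, biases orthogonal to the ranges of the $\Pi_t$ have a negligible effect over a long window.

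\subsection{An Untraceable Attack}

The next lemma treats an arbitrary linear sketch. We identify $\R^N$ with $(\R^p)^W$.

\begin{lemma}[Cancellation by a random coalition]\label{cancel}
Let $B\ge1$, let $\Pi$ be an orthogonal projection on $\R^N$ of rank at most $r$, and let $0<\eta<1$. Put $\lambda=8\ln(N/\eta)/\alpha$. There are matrices $0\preceq P_\omega\preceq I_p$ with $\sum_\omega\tr P_\omega\le\lambda r$ and the following property. Draw $B$ workers independently and uniformly. For every $\theta\in\R^p$ there is a vector $u=(u_\omega)$, depending on the draws and zero outside the drawn workers, such that $\|u\|\le2W\|\theta\|$ and
\[
E\big\|\Pi\,(\theta+u_\omega-P_\omega\theta)_\omega\big\|^2\le3\eta W\|\theta\|^2 .
\]
\end{lemma}

The matrices $P_\omega$ depend neither on the coalition nor on $\theta$. Almost every coalition can make the sketch look as if worker $\omega$ had mean $P_\omega\theta$.

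We use this in every round. A \emph{virtual run with budget $\Gamma$} is an execution in which all workers follow the protocol, but worker $\omega$ draws its sample in round $t$ from $\Rad(P_\omega^t\theta)$. The matrices $0\preceq P_\omega^t\preceq I$ are functions of the past states, the same functions for all $\theta$, and satisfy $\sum_\omega\tr P_\omega^t\le\Gamma$. An ordinary attack-free run has budget $pW$.

\begin{theorem}[Untraceable attack]\label{t3}
Let $B\ge1$, $p\le S\le N$ and $T\ge(CN)^{42}$. Every protocol with total state $S$, with uploads of any length, has a virtual run with budget
\[
\Gamma=\frac{CS\log^{19}N}{\alpha}
\]
and the following property. For every instance \eqref{hard} with $\epsilon\le T^{-1/2}$, a uniformly random set $\mathcal B$ of $B$ workers has an attack such that
\[
E_{\mathcal B}\,\mathrm{TV}\big(\text{final state under attack},\ \text{final state of the virtual run}\big)\le\tfrac1{100}.
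\]
\end{theorem}

The attackers follow the protocol and only bias their own samples slightly, as a function of past states. They do not use the current round's samples, messages or coins. Since the virtual run does not involve $\mathcal B$, a worker accused by the master at the end is Byzantine with probability at most $\alpha+\frac1{100}$.

\begin{theorem}[Lower bound]\label{t4}
If $S\ge p$ and $T\ge(CpW)^{42}$, then
\[
\mathcal E\ge\frac{c\,\alpha\sigma^2}{\mu^2}+\frac{c\,\zeta^2}{\mu^2WT}\left(1+\frac{p}{b+S_1}+\frac{Bp}{S\log^{19}(2pW)}\right).
\]
\end{theorem}

The last three statements are proved in Appendix~\ref{appC}.

\begin{remark}
Consider stateless workers and a master that stores a constant number of model-sized vectors, as in server-side momentum or Adam. Whatever aggregation rule is used, Theorem~\ref{t4} limits the speedup to $\widetilde O(1/\alpha)$. If the master is deterministic, the attackers can compute its memory by listening to the uploads. The noise in \eqref{hard} is bounded, so the theorem also shows that the rate $\widetilde O((1/W+\alpha^2)/T)$ of \cite{alistarh} requires $\widetilde\Omega(p\min\{B,1/\alpha\})$ bits of state.
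\end{remark}

\section{A Matching Protocol}

\subsection{Algorithm Outline}

The protocol pools about $1/\alpha$ workers in each counter and handles as many coordinates at once as the resources allow. Put $\Xi=pWTLD/\zeta$, and let $\ell=\lceil6\log_2\Xi\rceil$ be the word length. Define
\begin{gather*}
m=\min\{4B,W\},\qquad q=\lfloor W/m\rfloor,\qquad K=\lceil\kappa\ell\rceil,\\
d=B\min\left\{\Big\lceil\frac pB\Big\rceil,\Big\lfloor\frac{\max\{b,S_1\}}{B\ell}\Big\rfloor,\Big\lfloor\frac{S}{32B^2\ell}\Big\rfloor\right\},\qquad n=\Big\lfloor\frac{T}{2K\lceil p/d\rceil}\Big\rfloor .
\end{gather*}
The directional median of vectors $y_1,\dots,y_m$ is any
\begin{equation}\label{dmed}
\operatorname{dmed}\{y_i\}\in\arg\min_y\ \sup_{\|e\|=1}\big|\ip ye-\operatorname{median}_i\ip{y_i}e\big|.
\end{equation}

\begin{algorithm}[h]
\caption{Blockwise Bucket Aggregation}\label{alg}
\begin{algorithmic}[1]
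\STATE Set $x=0$
\FOR{each of $K$ epochs}
\STATE The master draws $m$ disjoint buckets of $q$ workers uniformly at random
\FOR{each block of at most $d$ consecutive coordinates}
\STATE For $n$ rounds, add this block of each worker's stochastic gradient at $x$ to its bucket's sum
\FOR{each chunk of at most $B$ consecutive coordinates of the block}
\STATE In one round, the master retrieves the bucket averages $y_1,\dots,y_m$ on the chunk
\STATE Set this chunk of $\hat g$ to $\operatorname{dmed}\{y_i\}$
\ENDFOR
\ENDFOR
\STATE Replace $x$ by the projection of $x-\hat g/L$ onto the ball of radius $D$
\ENDFOR
\STATE Output $\hat x=x$
\end{algorithmic}
\end{algorithm}

If $S_1\ge b$, each worker accumulates its own contribution. Otherwise the workers upload their contributions. The master then keeps the sums if $S_0\ge S/2$, and spreads each sum over the members of its bucket if not. In every case, a bucket without attackers has a correct sum.

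\subsection{Theoretical Analysis}

\begin{theorem}[Upper bound]\label{t5}
Let $1\le B<W/2$, $p\ge W$, $b\ge B\ell$, $S_0\ge32(p+B^2)\ell$ and $T\ge4\kappa\ell p$. Then Algorithm~\ref{alg} can be implemented as an $(S_0,S_1,b)$-protocol. Under Assumptions~\ref{a1}--\ref{a3} and every attack,
\[
E\|\hat x-x^*\|^2\le\frac{C}{(1-2\alpha)^2}\left[\frac{\alpha\sigma^2}{\mu^2}+\frac{\kappa\ell^2\zeta^2}{\mu^2WT}\left(1+\frac p{b+S_1}+\frac{Bp}{S}\right)\right].
\]
\end{theorem}

The proof is in Appendix~\ref{appD}. Together with Theorem~\ref{t4}, it gives the trade-off.

\begin{corollary}\label{cor}
Suppose the conditions of Theorem~\ref{t5} hold, $T\ge(CpW)^{42}$, and $\kappa$ and $(1-2\alpha)^{-1}$ are bounded. Then $\mathcal E$ equals \eqref{law} up to a power of $\log\Xi$. In particular, for $\sigma=0$ and up to such factors, linear speedup is attainable if and only if
\[
b+S_1\gtrsim p\qquad\text{and}\qquad S_0+WS_1\gtrsim Bp .
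\]
\end{corollary}

\section{Conclusions}

Compression and robustness both require state, for different reasons. Keeping linear speedup under heavy compression requires a model-sized memory at every worker. Keeping it under attack requires one model copy per attacker, stored anywhere in the system. For a constant Byzantine fraction, the usual total of one vector per worker is therefore necessary up to logarithms.

The lower bound concerns long horizons, and we have not optimized the exponents $42$ and $19$. It applies to fresh samples rather than repeated access to a stored dataset, and it uses the attackers' knowledge of the memories. The upper bound loses a factor $\kappa$, and we make no claim about the computational cost of \eqref{dmed}. Short horizons and masters that can keep secrets are natural next questions.

\appendix

\section{Analysis of the Attack-Free Case}\label{appA}

Let $\theta^{(j)}$ denote $\theta$ with coordinate $j$ negated. We use the following form of Assouad's lemma.

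\begin{lemma}\label{assouad}
Let $\theta$ be uniform on $\{\pm\epsilon\}^p$, and let an observation have law $\mathbb P_\theta$. Suppose that $\sum_j\KL(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le p/8$ for all $\theta$. Then every estimator errs on an expected fraction at least $3/8$ of the signs of $\theta$.
\end{lemma}

\begin{proof}
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})$ is at most $1/4$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$.
\end{proof}

On instance \eqref{hard}, each wrong sign contributes at least $\zeta^2\epsilon^2/(\mu^2p)$ to $\|\hat x-x^*\|^2$.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\beta=\min\{p,2(b+S_1)\}$ and $\epsilon^2=p/(64WT\beta)$, so that $\epsilon\le1/8$. Give the estimator all outputs of step 2 of Definition~\ref{def} and all coins of the other steps. Conditionally on the past, a worker's output $y$ is a randomized function of its sample $z$ with at most $2^{b+S_1}$ values.

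Put $a(y)=E_\theta[z-\theta\mid y]$. Since $z-\theta$ is $1$-sub-Gaussian, $\|a(y)\|^2\le2\ln(1/\mathbb P_\theta(y))$. Also $E\|a(y)\|^2\le p$. Hence $E\|a(y)\|^2\le\beta$. Next,
\[
\frac{\mathbb P_{\theta^{(j)}}(y)}{\mathbb P_\theta(y)}=E_\theta\left[\frac{1-\theta_jz_j}{1+\theta_jz_j}\,\Big|\,y\right]=1-\frac{2\theta_ja_j(y)}{1-\epsilon^2}.
\]
As $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, this output contributes at most $5\epsilon^2Ea_j(y)^2$ to the $j$th divergence. By the chain rule, the divergences sum to at most $5\epsilon^2WT\beta\le p/8$. Lemma~\ref{assouad} gives error at least $3\zeta^2\epsilon^2/(8\mu^2)$.
\end{proof}

\section{Analysis of Bounded-Memory Algorithms}\label{appB}

We use three known facts about a standard Gaussian vector $Z$.
\begin{itemize}
\item[(G1)] Every law $\pi$ has a coupling $V\sim\pi$ with $Z$ such that $E\|V-Z\|^2\le2\KL(\pi\|\mathcal N(0,I))$ \cite{talagrand}. In particular $E\|E[Z\mid O]\|^2\le2I(O;Z)$ for every random variable $O$. Thus $E\ip{\varphi(O)}Z\le\|\varphi(O)\|_2\sqrt{2I(O;Z)}$.
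\item[(G2)] The channel $z\mapsto\rho z+\sqrt{1-\rho^2}Z$ multiplies the divergence from $\mathcal N(0,I)$ by at most $\rho^2$. Acting on functions, it multiplies the Hermite component of degree $j$ by $\rho^j$ \cite{bgl}.
\item[(G3)] For a finitely supported $\Delta$ independent of $Z$, put $\Sigma(a)=E\operatorname{Cov}(\Delta\mid a\Delta+Z)$, $m(a)=\tr\Sigma(a)$ and $\mathcal I(a)=I(\Delta;a\Delta+Z)$. Then $m$ is nonincreasing and $\mathcal I(a)=\int_0^au\,m(u)\,du$ \cite{gsv}. Consequently $a^2m(a)\le2\mathcal I(a)\le a^2E\|\Delta\|^2$.
\end{itemize}

For a centered random vector $Y$, define its \emph{width} by $\wid(Y)=\sup E\ip YZ$, where the supremum is over all couplings with a standard Gaussian $Z$. If $Y$ takes at most $2^S$ values, (G1) gives
\begin{equation}\label{wS}
\wid(Y)\le\sqrt{2S}\,\|Y\|_2 .
\end{equation}
We write $\wid(\cdot\mid s)$ for the width of a conditional law. The widths of $k$ martingale increments can add up to $k^{1/2}$ times the width of their sum. The next lemma improves this exponent by removing a few directions.

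\begin{lemma}\label{scale}
Let $s_0,\dots,s_k$ be a Markov chain with $s_0$ fixed and at most $2^S$ states at each time. Let $Y$ be a centered vector-valued function of $s_k$, and put $\Delta_i=E[Y\mid s_i]-E[Y\mid s_{i-1}]$. For every integer $J\ge1$ there are orthogonal projections $Q_i=Q_i(s_{i-1})$, with kernels of dimension at most $4Jk^{2/3}S$, such that
\[
\sum_{i=1}^kE\,\wid(Q_i\Delta_i\mid s_{i-1})\le7Jk^{5/12}\,\wid(Y)+2^{-J}\big(E\|Y\|^2+2kS\big).
\]
\end{lemma}

\begin{proof}
Let $\Sigma_i,m_i,\mathcal I_i$ be the quantities in (G3) for the law of $\Delta_i$ given $s_{i-1}$. Put $\rho=k^{-1/3}$. Let $U_i(a)$ project onto the eigenvectors of $a^2\Sigma_i(a)$ with eigenvalue at most $\rho^2$. Since $a^2m_i(a)\le2S$, its kernel has dimension at most $2k^{2/3}S$. Let $Q_i$ project onto the intersection of the ranges of $U_i(2^j)$ for $-J\le j<J$. Its kernel has the required dimension. Define
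\[
m_i'(a)=\tr\big(U_i(a)\Sigma_i(a)\big),\qquad M(a)=\sum_iEm_i(a),\qquad M'(a)=\sum_iEm_i'(a).
\]
In Steps 1--3 we fix $a>0$ and omit it from the notation.

\emph{Step 1: driving one transition by a Gaussian.}
Condition on $s_{i-1}$, and let $\xi$ be a standard Gaussian. Draw $\tilde s$ from the transition law independently of $\xi$. Set $O=a\Delta_i(\tilde s)+\xi$, and draw $s_i$ from the posterior law of $\tilde s$ given $O$. Then $s_i$ has the correct transition law.

Let $\hat\Delta(O)$ be the posterior mean of $\Delta_i$, and put
\[
\phi(\xi)=E[\Delta_i(s_i)\mid\xi]=E[\hat\Delta(O)-\Delta_i(\tilde s)\mid\xi].
\]
The Jacobian of $\hat\Delta$ is $a$ times the posterior covariance. Jensen's inequality and Gaussian integration by parts give
\begin{equation}\label{phi}
E\phi=0,\qquad E\|\phi\|^2\le m_i,\qquad E[\phi(\xi)\xi^\top]=a\Sigma_i .
\end{equation}
We also have
\begin{equation}\label{info}
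I(\xi;s_i)\le I(\xi;s_i\mid\tilde s)\le aE\ip{\Delta_i(s_i)}\xi=a^2m_i .
\end{equation}
For the second inequality, note that $\ln\mathbb P(s_i\mid\xi,\tilde s)$ equals $a\ip{\Delta_i(s_i)}\xi$ plus a function of $(s_i,\tilde s)$ plus a function of $(\xi,\tilde s)$. Given $\tilde s$, add the divergences in both directions between the joint law of $(\xi,s_i)$ and the product of its marginals. The two functions cancel, and only the stated expectation remains.

\emph{Step 2: independent Gaussians.}
Generate the chain by Step 1 with independent $\xi_1,\dots,\xi_k$, and let $Z=k^{-1/2}\sum_i\xi_i$. For $j\ne i$ we have $E\ip{\Delta_i}{\xi_j}=0$, by independence if $j>i$ and by conditional centering if $j<i$. Thus \eqref{phi} yields
\begin{equation}\label{base}
aM(a)\le k^{1/2}\,\wid(Y).
\end{equation}

\emph{Step 3: reusing one Gaussian.}
Draw a standard Gaussian $V$ and generate the chain as follows. Given $s_{<i}=(s_0,\dots,s_{i-1})$, let $K_i$ be the divergence of the conditional law of $V$ from $\mathcal N(0,I)$. By (G1), draw $Z_i$ so that, given $s_{<i}$, it is standard Gaussian and $E\|V-Z_i\|^2\le2K_i$. With a fresh standard Gaussian $Z_i'$, put
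\[
\xi_i=\rho U_iZ_i+(I-\rho^2U_i)^{1/2}Z_i' .
\]
Use $\xi_i$ in Step 1 to generate $s_i$. Since $\xi_i$ is standard Gaussian given $s_{<i}$, the chain has the correct law. Given $s_{<i}$, the variables $V,Z_i,\xi_i,s_i$ form a Markov chain in this order.

The channel between $\xi_i$ and $Z_i$, in either direction, is that of (G2) followed by resampling the component in the kernel of $U_i$. Therefore (G2), data processing and \eqref{info} give $I(V;s_i\mid s_{<i})\le\rho^2a^2Em_i$. By the chain rule,
\begin{equation}\label{Ki}
EK_i=I(V;s_{<i})\le\rho^2a^2M .
\end{equation}

Condition on $s_{<i}$ and put $\psi(Z_i)=E[\phi(\xi_i)\mid Z_i]$. By \eqref{phi}, $\psi$ has mean zero and linear Hermite component $\rho a\Sigma_iU_iZ_i$. By the definition of $U_i$, this component has squared norm at most $\rho^4m_i$. By (G2), the higher components together have squared norm at most $\rho^4m_i$. Hence
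\[
E\ip{\Delta_i}V=E\ip\psi{Z_i}+E\ip\psi{V-Z_i}\ge\rho a\,m_i'-2\rho^2\sqrt{m_iK_i}.
\]
Remove the conditioning, sum over $i$, and use Cauchy--Schwarz and \eqref{Ki}. This gives $\wid(Y)\ge\rho aM'-2\rho^3k^{1/2}aM$. By \eqref{base} and $\rho^3k=1$,
\begin{equation}\label{flat}
aM'(a)\le3k^{1/3}\,\wid(Y).
\end{equation}

\emph{Step 4: chaining.}
Condition on $s_{i-1}$ and take any coupling of $\Delta_i$ with a standard Gaussian $Z$. Observe the path $u\mapsto u\Delta_i+\mathsf B_u$, where $\mathsf B$ is an independent Brownian motion. Let $\hat\Delta^j$ be the conditional mean of $\Delta_i$ given the path up to time $4^j$. The endpoint is a sufficient statistic, so this is the channel of (G3) with $a=2^j$. Write
\[
\Delta_i=\hat\Delta^{-J}+\sum_{j=-J}^{J-1}(\hat\Delta^{j+1}-\hat\Delta^j)+(\Delta_i-\hat\Delta^J).
\]
The sequence $\hat\Delta^j$ is a martingale. For $-J\le j<J$ it follows that
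\[
E\|Q_i(\hat\Delta^{j+1}-\hat\Delta^j)\|^2\le\tr\big(Q_i\Sigma_i(2^j)\big)\le m_i'(2^j).
\]
The path up to time $4^j$ has mutual information at most $\mathcal I_i(2^j)$ with $Z$. The whole path together with $\Delta_i$ has at most $S$. Apply (G1) to each term, and (G3) to the two end terms:
\[
\wid(Q_i\Delta_i\mid s_{i-1})\le2^{-J}E[\|\Delta_i\|^2\mid s_{i-1}]+\sum_{j=-J}^{J-1}\sqrt{2m_i'(2^j)\,\mathcal I_i(2^{j+1})}+2^{-J}\cdot2S .
\]
By (G3) and \eqref{base}, $\sum_iE\mathcal I_i(2a)=\int_0^{2a}uM(u)\,du\le2ak^{1/2}\wid(Y)$. With \eqref{flat} and Cauchy--Schwarz, this gives
\[
\sum_iE\sqrt{2m_i'(a)\mathcal I_i(2a)}\le\sqrt{12}\,k^{5/12}\,\wid(Y).
\]
Sum over the $2J$ values $a=2^j$ and use $\sum_iE\|\Delta_i\|^2=E\|Y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Step 1: iterating over time scales.}
Let $G(s^\tau)$ be vector-valued with $\|G\|_2\le1$, and put $Y^t=E[G\mid s^t]$. Split the $\tau$ rounds into $k$ equal windows. Apply Lemma~\ref{scale} to $G-EG$ and the states at the window boundaries. In each window, condition on the past and repeat with the projected increment $Q_i\Delta_i$, which is a centered function of the window's last state. After $h$ levels the windows are single rounds.

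Let $w_j$ be the sum of the expected conditional widths at depth $j$. At each depth the second moments sum to at most $1$, and there are at most $\tau$ windows. Since $7Jk^{5/12}=k^{11/24}$ and $2^J\ge3S\tau$,
\[
w_{j+1}\le k^{11/24}w_j+1 .
\]
By \eqref{wS}, $w_0\le\sqrt{2S}$, and so $w_h\le(\sqrt{2S}+1)\tau^{11/24}$. The vector attached to round $t$ is $\Delta^t=Q^t(Y^t-Y^{t-1})$, where $Q^t$ is a product of $h$ projections determined by earlier states. The matrix $I-Q^t$ has rank at most $r_0=4hJk^{2/3}S$. As $h\le J$, we have $r_0\le CJ^{18}S$.

\emph{Step 2: passing to sensitivities.}
Condition on the states before round $t$, and let $A'=E[X^t(\Delta^t)^\top]$. Realize $X^t$ as the signs of a standard Gaussian $Z_0$ whose magnitudes are independent of everything else. If $A'\neq0$, put $O=A'^\top/\|A'\|_F$. With an independent standard Gaussian $Z'$, the vector $Z=OZ_0+(I-OO^\top)^{1/2}Z'$ is standard Gaussian, and $E\ip{\Delta^t}Z=\sqrt{2/\pi}\,\|A'\|_F$. Thus $\|A'\|_F$ is at most $\sqrt{\pi/2}$ times the conditional width of $\Delta^t$.

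By the Markov property,
\[
A_t:=E[X^tG^\top\mid s^{t-1}]=E[X^t(Y^t-Y^{t-1})^\top\mid s^{t-1}].
\]
So $A_t-A'=A_t(I-Q^t)^\top$ has rank at most $r_0$. Let $\Pi_t^G(s^{t-1})$ project onto the top $r_0$ left singular vectors of $A_t$, or onto all of $\R^N$ if $r_0\ge N$. Then
\begin{equation}\label{oneG}
\sum_tE\|(I-\Pi_t^G)A_t\|_F\le\sqrt{\pi/2}\,w_h\le4\sqrt S\,\tau^{11/24}.
\end{equation}

\emph{Step 3: one family of projections for all $g$.}
Let $\Psi(\Pi,g)$ be the left side of \eqref{local}. Let $\Pi$ range over all families of matrices with $0\preceq\Pi_t(s)\preceq I$ and $\tr\Pi_t(s)\le r_0$. This set is compact and convex, and $\Psi$ is continuous and convex in $\Pi$.

Take finitely many functions $g_j$ with $\|g_j\|_2\le1$, and probability weights $\pi_j$. Apply \eqref{oneG} to $G=(\sqrt{\pi_j}\,g_j)_j$. Cauchy--Schwarz gives $\sum_j\pi_j\Psi(\Pi^G,g_j)\le4\sqrt S\tau^{11/24}$. The averaged payoff is affine in the weights. By the minimax theorem \cite{fan}, a single family $\bar\Pi$ therefore satisfies $\Psi(\bar\Pi,g)\le4\sqrt S\tau^{11/24}$ for all $\|g\|_2\le1$.

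Finally, let $\Pi_t(s)$ project onto the eigenvectors of $\bar\Pi_t(s)$ with eigenvalue at least $1/2$. Its rank is at most $2r_0$, and $\|(I-\Pi_t)y\|\le2\|(I-\bar\Pi_t)y\|$ for every $y$.
\end{proof}

\section{Analysis of the Attack}\label{appC}

We use the matrix Chernoff bound \cite{tropp}. If independent positive semidefinite matrices of dimension at most $N$ have norms at most $\beta$, and their sum has mean $I$, then the sum is at least $I/2$ with probability at least $1-Ne^{-1/(8\beta)}$.

\begin{proof}[Proof of Lemma~\ref{cancel}]
Write $\Pi=A^\top A$, where $A=[A_1,\dots,A_W]$ has orthonormal rows and blocks of $p$ columns. For $\eta I\preceq M\preceq(1+\eta)I$, put $D_\omega=(I+\lambda A_\omega^\top M^{-1}A_\omega)^{-1}$. The map $M\mapsto\eta I+\sum_\omega A_\omega D_\omega A_\omega^\top$ is continuous and sends this set into itself. Let $M$ be a fixed point, which exists by Brouwer's theorem. Put
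\[
P_\omega=I-D_\omega=\lambda D_\omega^{1/2}A_\omega^\top M^{-1}A_\omega D_\omega^{1/2}.
\]
Then $0\preceq P_\omega\preceq I$, and
\[
\sum_\omega\tr P_\omega=\lambda\tr\big(M^{-1}(M-\eta I)\big)\le\lambda r,\qquad A_\omega D_\omega A_\omega^\top\preceq M/\lambda .
\]

Let $n_\omega$ be the number of times worker $\omega$ is drawn, so that $En_\omega=\alpha$. Put
\[
\hat M=\eta I+\frac1\alpha\sum_\omega n_\omega A_\omega D_\omega A_\omega^\top .
\]
Split $\eta I$ into $\lceil\alpha\lambda\rceil$ equal parts. Then $M^{-1/2}\hat MM^{-1/2}$ has mean $I$ and is a sum of independent terms of norm at most $1/(\alpha\lambda)$. Hence $\hat M\succeq M/2$ with probability at least $1-\eta$.

Let $y=\sum_\omega A_\omega D_\omega\theta$. The norm to be bounded is $\|y+Au\|$. We have $\|y\|^2\le W\|\theta\|^2$. Since $\sum_\omega A_\omega D_\omega A_\omega^\top\preceq M$, we also have $y^\top M^{-1}y\le\sum_\omega\theta^\top D_\omega\theta\le W\|\theta\|^2$.

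If $\hat M\succeq M/2$, set $z=\hat M^{-1}y$ and $u_\omega=-(n_\omega/\alpha)D_\omega A_\omega^\top z$. Then $y+Au=\eta z$ and $z^\top\hat Mz\le2W\|\theta\|^2$. Using $n_\omega/\alpha\le W$, we obtain
\[
\|u\|^2\le Wz^\top\hat Mz\le2W^2\|\theta\|^2,\qquad\|\eta z\|^2\le\eta z^\top\hat Mz\le2\eta W\|\theta\|^2 .
\]
Otherwise set $u=0$. This case contributes at most $\eta W\|\theta\|^2$ to the expectation.
\end{proof}

We need two elementary lemmas. Let $H^2(\mathbb P,\mathbb P')=\sum_s(\sqrt{\mathbb P(s)}-\sqrt{\mathbb P'(s)})^2$ be the squared Hellinger distance, so that $\mathrm{TV}\le H$.

\begin{lemma}[Linear response]\label{response}
In the setting of Theorem~\ref{t2}, let $\mathbb P_v$ be the law of $s^\tau$ when $X^t$ is instead drawn from $\Rad(v^t)$, with $v^t=v^t(s^{t-1})$. If $\|v^t\|,\|\bar v^t\|\le\nu$ and $\tau\nu^2\le1$, then
\[
H(\mathbb P_v,\mathbb P_{\bar v})\le\frac12\Big\|E\Big[\sum_t\ip{v^t-\bar v^t}{X^t}\,\Big|\,s^\tau\Big]\Big\|_2+C\tau\nu^2,
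\]
where the expectations on the right refer to uniform inputs.
\end{lemma}

\begin{proof}
List all input coordinates in time order as $X_1,X_2,\dots$, with biases $v_1,v_2,\dots$. The biases are predictable and $\sum_jv_j^2\le\tau\nu^2$. The likelihood ratio $\mathcal L_j=\prod_{i\le j}(1+v_iX_i)$ is a martingale with $E\mathcal L_j^2\le e^{\tau\nu^2}$. Its final value is $1+\Lambda+\Lambda'$, where
\[
\Lambda=\sum_jv_jX_j,\qquad\Lambda'=\sum_j(\mathcal L_{j-1}-1)v_jX_j .
\]
The variable $\Lambda$ is sub-Gaussian with variance proxy $\tau\nu^2$, so $\|\Lambda^2\|_2\le C\tau\nu^2$. By Doob's inequality, $E\Lambda'^2\le4\tau\nu^2(e^{\tau\nu^2}-1)\le8\tau^2\nu^4$.

The density of $\mathbb P_v$ with respect to $\mathbb P_0$ is $\varphi=1+l+l'$, where $l=E[\Lambda\mid s^\tau]$ and $l'=E[\Lambda'\mid s^\tau]$. Now $\sqrt\varphi=1+\frac12(\varphi-1)-\frac12(\sqrt\varphi-1)^2$, and
\[
(\sqrt\varphi-1)^2\le\min\{|\varphi-1|,|\varphi-1|^2\}\le4l^2+2|l'| .
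\]
Thus $\|\sqrt\varphi-1-l/2\|_2\le C\tau\nu^2$. Apply this to $v$ and $\bar v$ and subtract.
\end{proof}

\begin{lemma}\label{chain}
Consider two finite Markov chains with the same initial state. Let $H_i(s)$ be the Hellinger distance between their $i$th transitions from $s$, and let $\chi=E\sum_iH_i^2(s_{i-1})$ under the first chain. Then the total variation distance between the chains is at most $3\chi^{1/3}$.
\end{lemma}

\begin{proof}
Fix $a>0$. A third chain uses the second chain's transition at step $i$ if $\sum_{j\le i}H_j^2(s_{j-1})\le a$, and the first chain's otherwise. By backward induction, its Hellinger affinity $1-H^2/2$ with the first chain is at least $1-a/2$. These two chains are therefore within $\sqrt a$ in total variation. The third chain agrees with the second unless the sum exceeds $a$. By Markov's inequality under the first chain, this has probability at most $\chi/a+\sqrt a$ under the third. Take $a=\chi^{2/3}$, or let $a\to0$ if $\chi=0$.
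\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $s^t\in\{0,1\}^S$ collect all memories, and let $X^t\in\{\pm1\}^N$ collect all samples of round $t$. When all workers apply the protocol's maps, $s^t$ is a function of $t$, $s^{t-1}$, $X^t$ and fresh coins.

\emph{Parameters.}
Let $\bar N=C_1N$, $J=\lceil40\log_2\bar N\rceil$ and $k=(7J)^{24}$. For a large absolute constant $C_1$ we have $k\le\bar N$. So there is a power $\tau$ of $k$ with $\bar N^{36}\le\tau\le\bar N^{37}$, and then $2^J\ge3S\tau$. Put $\nu=3N/\sqrt T$ and $\eta=\bar N^{-2}$. For $T\ge\bar N^{42}$,
\begin{equation}\label{param}
\tau\nu^2\le\bar N^{-2},\qquad\sqrt S\,\tau^{11/24}\le\sqrt\tau/\bar N .
\end{equation}
Divide time into at most $2T/\tau$ windows of length $\tau$. Pad the last window with rounds that leave the state unchanged.

\emph{The two runs.}
For each window and each possible starting state, take the projections $\Pi_t(s^{t-1})$ of Theorem~\ref{t2}. Apply Lemma~\ref{cancel} to each of them. The resulting matrices $P_\omega^t$ define the virtual run. Its budget is at most $\lambda\cdot CJ^{18}S\le CS\log^{19}N/\alpha$, and its input means are $\bar v^t=(P_\omega^t\theta)_\omega$.

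Before the protocol starts, draw $B$ workers independently and uniformly. Complete them at random to a set $\mathcal B$ of size $B$, which is uniform by symmetry. The same draws are used in every round. In round $t$, each attacker computes the vector $u^t$ of Lemma~\ref{cancel}, draws a sample from $\Rad(\theta+u_\omega^t)$, and follows the protocol. The input means under attack are $v^t=(\theta+u_\omega^t)_\omega$. Since $\|\theta\|\le\sqrt{p/T}$, both $v^t$ and $\bar v^t$ have norm at most $\nu\le1/2$.

\emph{One window.}
Fix the starting state and the draws. Put $e^t=v^t-\bar v^t$, a function of $s^{t-1}$, and split it as $\Pi_te^t+(I-\Pi_t)e^t$. For the first part, use orthogonality of martingale increments. For the second, test against functions $g(s^\tau)$ of unit norm and use \eqref{local}. This gives
\[
\Big\|E\Big[\sum_t\ip{e^t}{X^t}\,\Big|\,s^\tau\Big]\Big\|_2\le\Big(\sum_tE\|\Pi_te^t\|^2\Big)^{1/2}+16\nu\sqrt S\,\tau^{11/24}.
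\]
These expectations refer to uniform inputs, under which the states do not depend on the draws. By Lemma~\ref{cancel}, the sum on the right therefore has average at most $\eta\tau\nu^2$ over the draws. Let $H$ be the Hellinger distance between the laws of the window's last state in the two runs. Lemma~\ref{response} and \eqref{param} show that, for every starting state,
\[
E_{\rm draws}H^2\le C_2\,\tau\nu^2/\bar N^2,
\]
where $C_2$ is absolute and does not depend on $C_1$.

\emph{All windows.}
Given the draws, the states at window boundaries form a Markov chain in both runs. Apply Lemma~\ref{chain} with the virtual run as the first chain. That run is independent of the draws, so
\[
E_{\rm draws}\,\chi\le2C_2T\nu^2/\bar N^2=18C_2/C_1^2 .
\]
By Jensen's inequality, the average total variation distance is at most $3(18C_2/C_1^2)^{1/3}$. This is at most $1/100$ for large $C_1$.
\end{proof}

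\begin{proof}[Proof of Theorem~\ref{t4}]
It suffices to prove each term separately. Theorem~\ref{t1} gives the two terms that do not involve $B$, so assume $B\ge1$. If $S>N$, then $Bp/S\le1$, and the memory term also follows from Theorem~\ref{t1}.

Let $p\le S\le N$. Take the virtual run of Theorem~\ref{t3}, where we may assume $\Gamma\ge p$. Put $\epsilon^2=p/(50\Gamma T)$, so that $\epsilon\le T^{-1/2}$. For means with entries in $[-1/2,1/2]$, we have $\KL(\Rad(v)\|\Rad(v'))\le\frac43\|v-v'\|^2$. By the chain rule, the laws of the virtual run satisfy
\[
\sum_j\KL(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le\frac{16}3\epsilon^2\sum_{t,\omega}E_\theta\|P_\omega^t\|_F^2\le\frac{16}3\epsilon^2T\Gamma\le\frac p8 .
\]
By Lemma~\ref{assouad}, the expected fraction of wrong signs is at least $3/8$ in the virtual run. Under attack it is therefore at least $3/8-1/100>1/3$. Hence, for some fixed $\theta$ and $\mathcal B$,
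\[
E\|\hat x-x^*\|^2\ge\frac{\zeta^2\epsilon^2}{3\mu^2}\ge\frac{c\,\zeta^2}{\mu^2WT}\cdot\frac{Bp}{S\log^{19}N}.
\]

For the outer variation we use the argument of \cite{bucketing}. Let $B$ workers act according to the noiseless function $\frac\mu2\|x-a\|^2$, where $\|a\|^2=R\sigma^2/(B\mu^2)$. Let the others act according to $\frac\mu2\|x\|^2$. The Byzantine set may be the first $B$ workers or $B$ of the others. Both instances satisfy the assumptions and produce the same execution. Their minimizers are $0$ and $Ba/R$, so on one of them the error is at least $\alpha\sigma^2/(4\mu^2)$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{appD}

\begin{proof}[Proof of Theorem~\ref{t5}]
\emph{Precision.}
Clip the coordinates of gradient contributions and of $\hat g$ to $[-\zeta\Xi^2,\zeta\Xi^2]$, and round them to multiples of $\zeta/\Xi$. Round the coordinates of $x$ toward zero to multiples of $\zeta/(L\Xi)$. Every stored number, including a sum of at most $WT$ gradient coordinates, then fits in $\ell$ bits.

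On the ball of radius $D$ we have $\|\nabla f\|\le2LD$, so clipping $\hat g$ cannot increase its error. Also $\sum_{\omega\in\mathcal R}E\|\nabla F(x;z)\|^2\le5WL^2D^2$. By Markov's inequality, a regular worker's gradient is ever clipped with probability at most $5\Xi^{-2}$. This event contributes at most $20D^2/\Xi^2\le20\zeta^2/(\mu^2WT)$ to the error. Outside it, the pathwise bounds below hold in terms of the unclipped samples. Rounding adds at most $C(1-2\alpha)^{-1}\sqrt p\,\zeta/\Xi$ to each gradient error, which is absorbed in \eqref{graderr}.

\emph{Resources.}
The hypotheses give $B\le d\le2p$ and $q\ge W/(8B)$. The master stores $x$, $\hat g$ and the buckets in $3p\ell\le S_0/2$ bits. If $S_1\ge b$, then $d\ell\le S_1$, so each worker can store its own sum. Otherwise $d\ell\le b$, so a block fits in one upload, and there are two cases.
\begin{itemize}
\item If $S_0\ge S/2$, the bucket sums take $md\ell\le S/8\le S_0/4$ bits at the master.
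\item If $S_0<S/2$, then $qS_1\ge S/(16B)\ge2d\ell$ and $S_1\ge S_0/W\ge2\ell$. Each bucket member can hold $\lceil d/q\rceil$ coordinates of the sum, and the master sends it the increments as replies.
\end{itemize}
Retrieving a chunk needs uploads of at most $B\ell\le b$ bits. Retrieval takes at most $Kp\le T/2$ rounds in total, and sampling takes at most $T/2$. Moreover,
\begin{equation}\label{nd}
n\ge\frac{Td}{12Kp},\qquad\frac pd\le C\ell\left(1+\frac p{b+S_1}+\frac{Bp}S\right).
\end{equation}

\emph{One epoch.}
Condition on $x$ and the buckets. Call a bucket \emph{clean} if it contains no attacker. At most $B$ buckets are not clean. Fix a chunk, and let $g$ be the restriction of $\nabla f(x)$ to it.

For a unit vector $e$, at least $m/2$ of the numbers $\ip{y_i-g}e$ are as large in absolute value as their median. At least $m/2-B\ge(1-2\alpha)m/4$ of these come from clean buckets. Comparing the minimizer in \eqref{dmed} with $g$ gives
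\begin{equation}\label{mederr}
\|\operatorname{dmed}\{y_i\}-g\|\le\frac{8}{(1-2\alpha)m}\sup_{\|e\|=1}\sum_{i\text{ clean}}|\ip{y_i-g}e| .
\end{equation}
For a clean bucket, $y_i-g$ is a sampling error $\xi_i$ plus the restriction of $h_i$, the bucket average of $\nabla f_\omega(x)-\nabla f(x)$. The $\xi_i$ are independent and centered, with covariance at most $vI$, where $v=\zeta^2/(pqn)$. Thus $E|\ip{\xi_i}e|\le\sqrt v$. Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt}, each costing a factor $2$, give
\[
\Big\|\sup_{\|e\|=1}\sum_i|\ip{\xi_i}e|\Big\|_2\le m\sqrt v+4\Big\|\sum_i\varepsilon_i\xi_i\Big\|_2\le m\sqrt v+4\sqrt{mBv}\le4m\sqrt v .
\]
Extend the definition of $h_i$ to all buckets by assigning the deviation $0$ to attackers. The $W$ deviations sum to zero, and the buckets are drawn after $x$ and $\mathcal B$ are fixed. Averaging over the buckets therefore gives $E\|h_i\|^2\le\sigma^2/q$. Square \eqref{mederr} and sum over the at most $2p/B$ chunks:
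\begin{equation}\label{graderr}
E\|\hat g-\nabla f(x)\|^2\le\frac{C}{(1-2\alpha)^2}\left(\frac{\zeta^2}{Bqn}+\frac{\sigma^2}q\right)\le\frac{C}{(1-2\alpha)^2}\left(\frac{\zeta^2}{Wn}+\alpha\sigma^2\right)=:e_0^2 .
\end{equation}

\emph{All epochs.}
An exact gradient step of size $1/L$ contracts the distance to $x^*$ by the factor $1-1/\kappa$, and the projection does not increase it. Minkowski's inequality gives
\[
\|\hat x-x^*\|_2\le(1-1/\kappa)^KD+\frac{e_0}\mu\le\frac D\Xi+\frac{e_0}\mu .
\]
Substituting \eqref{nd}, \eqref{graderr} and $K\le2\kappa\ell$ proves the theorem.
\end{proof}

\end{document}
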